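# The Price of Perturbing the Derivative: Exponential Lower Bounds for Model-Free Evaluation under Bregman Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wild refitting evaluates a black-box empirical risk minimizer by retraining it on perturbed labels. Under cross-entropy and related Bregman losses, a perturbation in derivative space keeps the new labels inside the label range. We determine what this restriction costs. For binary labels and every strictly convex potential, the best bound on the optimism, or on the excess risk within the class, that a model-free method can guarantee on small classes, at confidence $1-\delta$ and with $Q$ in-range refits, has order
$$\min\Big\{1,\ \frac{\log(1/\delta)}{\log (2Q)}+\sqrt{\frac{\log(1/\delta)}{n}}\Big\}.$$
The lower bound covers adaptive randomized methods and already holds for classes of two functions. Accuracy $\epsilon$ therefore takes $(1/\delta)^{\Theta(1/\epsilon)}$ refits. A procedure that counts distinct refits attains this rate. In contrast, one refit attains the parametric rate if its labels may leave the range by a fixed amount.

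## 1 Introduction

Classical risk bounds require a description of the function class, which is often unavailable for modern training pipelines. Wild refitting (Wainwright, 2025) replaces that description by an experiment: perturb the labels, retrain, and measure how much of the perturbation was fitted.

Hu and Simchi-Levi (2025a) extend this idea to Bregman losses, including losses for binary classification, by perturbing in derivative space. They bound the optimism of the fitted model by a quantity computed from a refit, plus a pilot error and a deviation term. The last two terms involve the unknown regression function, and controlling the pilot error is left open.

One might hope to obtain a fully observable bound through sharper analysis, a better perturbation, or more refits. All of these leave one feature unchanged. For classification losses, the wild responses stay between the two labels, however large the noise scale. We therefore ask:

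> *How accurately can a model be evaluated, with no knowledge of its class, by retraining on labels inside the label range?*

**Our Contribution.** We answer this question up to constants, jointly in the sample size $n$, the number of refits $Q$ and the failure probability $\delta$.

1. Every valid method reports a bound of order at least $\min\{1,\log(1/\delta)/\log(2Q)\}$ on some two-function instance whose true optimism is zero (Theorem 1). At $\delta=1/n$, polynomially many refits cannot guarantee a vanishing bound. For steep losses such as cross-entropy, a constant gap also holds for the excess risk over the Bayes predictor (Theorem 2).
2. A counting procedure matches this lower bound (Theorem 3).
3. One refit suffices if the labels may overshoot their range (Theorem 4). Matching its accuracy from inside the range takes $\exp(\Theta(\sqrt{n\log(1/\delta)}))$ refits.

**Paper Structure.** Section 2 reviews earlier work, Section 3 defines the model, and Section 4 gives two procedures. Sections 5 and 6 state and interpret the lower and upper bounds. All proofs are in the appendices.

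**Notations.** We write $[n]=\{1,\dots,n\}$, $L=\log(1/\delta)$ and $L'=\log(3/\delta)$. For $I\subset[n]$, $y_I$ and $y_{-I}$ are the restrictions of $y$ to $I$ and its complement. The symbol $\odot$ denotes the entrywise product. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on the loss and the prediction interval.

## 2 Related Works

*Wild refitting.* The method was introduced by Wainwright (2025) for the square loss. After their Bregman extension, Hu and Simchi-Levi (2025b) treated convex losses and asymmetric noise, with a bound on the pilot error under a lower bound on the conditional variance. Hu and Simchi-Levi (2026) refit on subsamples. These papers give upper bounds, and the two later ones allow arbitrary real responses. We know of no earlier lower bound on the number of in-range refits.

*Random labels.* For the zero-one loss, one fit to random signs computes the Rademacher penalty (Koltchinskii, 2001; Bartlett et al., 2002). Garg et al. (2021) certify zero-one error by adding randomly labeled points to the training set, and our second procedure borrows the idea of mixing clean and random labels. Theorem 1 shows that the efficiency of relabeling under the zero-one loss fails for every strictly convex potential. Labels outside their range occur implicitly in the corrected losses of Natarajan et al. (2013).

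*Limits of black-box methods.* Kim and Barber (2023) and Luo and Barber (2024) bound the power of tests for algorithmic stability. We use their strategy of coupling an easy instance to a bad one that gives the same answers. They may modify an arbitrary algorithm, whereas both of our black boxes must be exact risk minimizers. Lower bounds for optimization oracles are also known in online learning (Hazan and Koren, 2016) and multicalibration (Okoroafor, 2026). Our bad class is modeled on the random energy model of Derrida (1981).

*Counting and resampling.* Our first procedure draws on label flipping (Efron, 2004), random-subset generalization bounds (Negrea et al., 2019), counting an algorithm's possible outputs (Steinke and Zakynthinou, 2020), and betting products (Waudby-Smith and Ramdas, 2024). A hold-out argument on $m$ points gives accuracy $m^{-1/2}$. Matching our lower bound requires accuracy $m^{-1}$.

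## 3 Empirical Risk Minimization with Binary Labels

We fix $n$ distinct covariates and identify a predictor with its vector of values at them. The labels $y_i\in\{-1,1\}$ are independent with means $f_i^*$, and $w=y-f^*$. The noise is symmetric, as in Hu and Simchi-Levi (2025a), exactly when $f^*\in\{-1,0,1\}^n$.

**Assumption 1.** The potential $\phi:[-1,1]\to\mathbb R$ is continuous, strictly convex, and differentiable on $(-1,1)$. Predictions lie in $\mathcal C=[-\gamma,\gamma]$, where $0<\gamma<1$.

Adding an affine function to $\phi$ does not change $D_\phi$, so we take $\phi(\pm1)=0$. Put $M=\max_{\mathcal C}|\phi'|$. We call $\phi$ *steep* if $\phi'(p)\to\pm\infty$ as $p\to\pm1$.

**Example.** Cross-entropy has a steep potential. So does the classification example of Hu and Simchi-Levi (2025a), which in our coding is $\phi(p)=1-\sqrt{(1+p)/2}-\sqrt{(1-p)/2}$. The Brier potential $(p^2-1)/2$ satisfies Assumption 1 but is not steep. All three are smooth and strongly convex on $\mathcal C$.

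Write $D_\phi(z,p)=\phi(z)-s(z,p)$, where $s(z,p)=\phi(p)+\phi'(p)(z-p)$. For a nonempty compact class $\mathcal F\subset\mathcal C^n$, empirical risk minimization (ERM) on labels $z$ returns
$$\mathrm{Alg}(z)\in\arg\max_{f\in\mathcal F}S_z(f),\qquad S_z(f)=\sum_{i=1}^n s(z_i,f_i).$$
This definition makes sense for every $z\in\mathbb R^n$. An *instance* consists of $\mathcal F$, a measurable tie-breaking rule, and $f^*$. The fitted model is $\hat f=\mathrm{Alg}(y)$.

The training error is $\hat R(f)=-S_y(f)/n$, and the risk on fresh labels is $R(f)=-S_{f^*}(f)/n$. We consider three targets:
$$\mathrm{Opt}=R(\hat f)-\hat R(\hat f),\qquad \mathcal E_{\mathcal F}=R(\hat f)-\min_{\mathcal F}R,\qquad \mathcal E_{\rm fix}=\frac1n\sum_i D_\phi(f_i^*,\hat f_i).$$
These are the optimism, the excess risk within the class, and the excess risk over the Bayes predictor. Since $\phi\le0$, the definitions give
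$$\mathrm{Opt}=\frac1n\sum_i\phi'(\hat f_i)w_i,\qquad \mathcal E_{\rm fix}=\hat R(\hat f)+\mathrm{Opt}+\frac1n\sum_i\phi(f_i^*)\le\hat R(\hat f)+\mathrm{Opt}.\tag{1}$$

**Definition 1.** A *$(Q,\eta)$-evaluator* knows $\phi,\gamma,n,\delta$ and receives $y$ and $\hat f$. It makes at most $Q$ adaptive, possibly randomized calls $\mathrm{Alg}(z)$ with $z\in[-1-\eta,1+\eta]^n$, and outputs $U\ge0$. It is *valid* for a target $\Delta$ if $\mathbb P(\Delta\le U)\ge1-\delta$ on every instance. The optimal width on classes of size at most $K$ is
$$\mathfrak W_K(Q,\eta)=\inf_{\text{valid evaluators}}\ \sup_{\text{instances with }|\mathcal F|\le K}\mathbb E\,U .$$

Validity over all classes is what makes an evaluator model-free. If it were told that $|\mathcal F|\le K$, it could bound the first two targets by a multiple of $\sqrt{\log(K/\delta)/n}$ without refitting.

The lower bounds use the following consequence of strict convexity. Put $a_*(\tau)=(\phi'(\tau)-\phi'(-\tau))/2$, which is positive and increasing on $(0,1)$.

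**Proposition 1.** There is $\tau_\gamma>0$ such that, for each $\tau\in(0,\tau_\gamma]$, there are $p_-,p_0,p_+\in\mathcal C$ and $a\ge a_*(\tau)$ with
$$s(z,p_\pm)-s(z,p_0)=a(\pm z-\tau)\qquad\text{for all }z\in\mathbb R .$$
If $\phi$ is steep, then $\tau_\gamma\to1$ as $\gamma\to1$.

Thus the confident predictions $p_\pm$ each pay a fee $a\tau$ relative to the neutral prediction $p_0$. The zero-one loss has no such fee.

## 4 Refitting Inside and Outside the Label Range

The wild responses of Hu and Simchi-Levi (2025a) are
$$y_i^\diamond=(\phi^*)'\big(\phi'(\hat f_i)-\rho\,\varepsilon_i(y_i-\hat f_i)\big),$$
where the $\varepsilon_i$ are fair signs. The derivative of the conjugate $\phi^*$ takes values in the domain of $\phi$, so $y^\diamond\in[-1,1]^n$ for every $\rho$. Any nonnegative bound computed from $Q$ such refits, including those used to tune $\rho$, is therefore a $(Q,0)$-evaluator.

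Our first procedure also stays in range. It uses the rounded derivative $r(p)=\frac Mm\lceil m\phi'(p)/M\rceil\in[-M,M]$.

> **Algorithm 1: Counting Refits** (parameter $1\le m\le n$)
>
> 1. Draw $2^m$ independent uniform $m$-element subsets of $[n]$.
> 2. For each drawn set $I$, refit on all $z\in\{\pm1\}^n$ with $z_{-I}=y_{-I}$. Let $K(I,y)$ be the number of distinct vectors $(r(\mathrm{Alg}(z)_i))_{i\in I}$.
> 3. Let $\hat K$ be the largest count, and output
> $$U=3M\Big(\frac{\log_2(12\hat K/\delta)}{m}+\frac{2m}{n}\Big).$$

The second procedure randomizes some labels and inflates the others, so that the perturbation has mean zero. Let $V(z)=S_z(\mathrm{Alg}(z))$, which a refit reveals.

> **Algorithm 2: One Refit with Overshoot** (parameter $1\le m\le n/2$)
>
> 1. Draw a uniform $m$-element set $I$ and independent fair signs $\varepsilon_i$.
> 2. Set $z_i=\varepsilon_i$ on $I$ and $z_i=\frac{n}{n-m}y_i$ elsewhere. Refit on $z$.
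> 3. Output
> $$U=\frac2m\,[V(z)-V(y)]_++10M\sqrt{L'/m}.$$

## 5 Lower Bounds in the Fixed Design

Both theorems in this section require validity only on finite classes with symmetric noise.

**Theorem 1.** Under Assumption 1, there are $c>0$ and $n_0$, depending only on $\phi$ and $\gamma$, with the following property. Let $n\ge n_0$, $0<\delta\le1/20$, $Q\ge1$ and $\eta\in[0,1]$. For every $(Q,\eta)$-evaluator valid for $\mathrm{Opt}$ or for $\mathcal E_{\mathcal F}$, there is an instance with $|\mathcal F|=2$ and $\mathrm{Opt}=\mathcal E_{\mathcal F}=0$ on which
$$\mathbb P\left(U\ge c\min\Big\{1,\ \frac{L}{\log(2Q)+\eta n}+\sqrt{\frac Ln}\Big\}\right)\ge\frac1{10}.$$

See Appendix C for the proof. The idea is as follows.

The easy class contains the neutral predictor and one confident predictor that narrowly beats it. The bad class adds many random confident predictors, and its winner succeeds by fitting noise. If the winner's optimism has order $\lambda$, then with probability $e^{-O(1+\lambda t)}$ every other confident predictor trails the neutral one by a score of order $t$. A valid evaluator cannot ignore this event when $\lambda t$ is a small multiple of $L$.

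The observed labels form a vertex of the cube, so every in-range change moves them inward. On average this favors the neutral predictor, unless the changes fall on the noisy coordinates, whose positions we hide. One refit then exposes a third function with probability $e^{-\Omega(t)}$. Taking $t\asymp\log(2Q)$ permits $\lambda\asymp L/\log(2Q)$.

Hu and Simchi-Levi (2025a) bound $\mathcal E_{\rm fix}$ by the training error plus a remainder, as in (1). For steep losses, an observable remainder cannot be guaranteed to vanish.

**Theorem 2.** Let $\phi$ be steep and $b\ge1$. There are $\gamma_0<1$, $c>0$ and $n_0$, depending only on $\phi$ and $b$, such that the following holds for $\gamma\ge\gamma_0$, $n\ge n_0$, $0<\delta\le1/20$ and $1\le Q\le\delta^{-b}$. For every $(Q,0)$-evaluator valid for $\mathcal E_{\rm fix}$, there is an instance with $|\mathcal F|=2$ on which
$$\mathcal E_{\rm fix}=\hat R(\hat f)\qquad\text{and}\qquad\mathbb P\big(U\ge\hat R(\hat f)+c\big)\ge\tfrac1{10}.$$

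**Remark.** Theorem 1 also holds for the absolute value of the true optimism of Hu and Simchi-Levi (2025a),
$$\mathrm{Opt}^*=\frac1n\sum_{i:\,w_i\ne0}[\phi'(f_i^*)-\phi'(\hat f_i)]w_i .$$
Their bound contains unobservable terms, so it is not itself an evaluator. Our theorems limit every attempt to replace those terms by quantities computed from in-range refits.

## 6 Matching Upper Bounds

The next two results allow asymmetric noise, misspecification and nonconvex classes. See Appendix D for the proofs.

**Theorem 3.** Algorithm 1 is a $(4^m,0)$-evaluator valid for $\mathrm{Opt}$ and $\mathcal E_{\mathcal F}$. Its count satisfies $\hat K\le|\mathcal F|$. If $\mathcal F$ has pseudo-dimension $d$, then $\hat K\le(2m^2+1)^d$.

**Theorem 4.** Algorithm 2 is a $(1,\frac{m}{n-m})$-evaluator valid for $\mathrm{Opt}$ and $\mathcal E_{\mathcal F}$. If $|\mathcal F|\le K$, then
$$\mathbb E\,U\le 7M\sqrt{\frac{\log(K+1)}{m}}+10M\sqrt{\frac{L'}{m}}.$$

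**Corollary 1.** Let $n\ge n_0$, $0<\delta\le1/20$ and $2\le K\le1/\delta$. For either target $\mathrm{Opt}$ or $\mathcal E_{\mathcal F}$:

1. For all $Q\ge1$,
$$\mathfrak W_K(Q,0)\asymp\min\Big\{1,\ \frac{L}{\log(2Q)}+\sqrt{\frac Ln}\Big\}.$$
2. For fixed $\eta\in(0,1]$, $\mathfrak W_K(1,\eta)\asymp\min\{1,\sqrt{L/n}\}$, with constants depending also on $\eta$.
3. Along any sequence of parameters with $\eta\in[0,1]$ and $L/n\to0$, we have $\mathfrak W_K(Q,\eta)\to0$ if and only if $(\log Q+\eta n)/L\to\infty$.

**Illustration of Corollary 1.** Let $\epsilon$ be below a small constant and above a large multiple of $\sqrt{L/n}$. Then $(1/\delta)^{\Theta(1/\epsilon)}$ in-range refits are necessary and sufficient for width $\epsilon$. A single refit is already consistent once the overshoot is much larger than $L/n$.

Label smoothing creates the same room inside the range. Put $\eta=m/(n-m)$, and suppose the model is trained on $y/(1+\eta)$. The proof of the optimism bound in Theorem 4 uses only that the maximized scores are affine in the labels, with slopes bounded by $M$. Applying it to $z\mapsto\mathrm{Alg}(z/(1+\eta))$ bounds that model's optimism by $(1+\eta)U$, using one in-range refit.

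## 7 Discussion

With hard labels, perturbing the derivative confines the refits to a region where model-free evaluation is exponentially expensive in the worst case. No other in-range perturbation avoids this cost.

The lower bounds concern refits that change labels. They do not cover deleting or reweighting observations. Our hard instances are nonconvex and misspecified, contain deterministic labels, and place two predictors close to a tie. Assumptions that exclude them may permit faster evaluation.

Two quantitative questions remain. We have not determined the optimal dependence on $K$ when $K$ is superpolynomial in $1/\delta$. Also, for one refit and $L/n\ll\eta\ll1$, the upper bound $\sqrt{L/(\eta n)}$ does not match Theorem 1, although the two give the same threshold for consistency.

## Appendix A: Supporting Lemmas

**Lemma 1** (classical inequalities).

1. (Hoeffding, 1963.) Let $X$ be a sum of $m$ independent variables, each lying in an interval of length $c$. Then $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2mc^2/8}$ for all real $\theta$. The same holds for a sample without replacement from a population in such an interval. In both cases, each one-sided deviation exceeds $c\sqrt{mx/2}$ with probability at most $e^{-x}$.
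2. (McDiarmid, 1989.) A function of independent variables with bounded differences $c_i$ exceeds its mean by more than $\sqrt{x\sum_i c_i^2/2}$ with probability at most $e^{-x}$.
3. (Harris, 1960.) For independent signs, an increasing event $E$ and a decreasing event $E'$ satisfy $\mathbb P(E\cap E')\le\mathbb P(E)\mathbb P(E')$.
4. (Sauer, 1972.) A set system of VC dimension $d$ has at most $(N+1)^d$ traces on $N$ points.

**Lemma 2.** Let $\nu$ be even, let $Z$ be half the sum of $\nu$ independent fair signs, and put $G(j)=\mathbb P(Z\ge j)$. If $\nu^{-1/2}\le\lambda\le1/80$, then
$$G(j-1)\le e^{10\lambda}G(j)\qquad\text{for every integer }j\le\lambda\nu .$$

*Proof.* The claim is trivial for $j\le-\nu/2$. Let $\pi_i=\mathbb P(Z=i)$. For $-\nu/2\le i\le2\lambda\nu-1$,
$$\frac{\pi_{i+1}}{\pi_i}=\frac{\nu/2-i}{\nu/2+i+1}\ge\frac{1-4\lambda}{1+4\lambda}\ge1-8\lambda .$$
Put $h=\lfloor\lambda\nu\rfloor+1$, so that $\lambda h\ge1$. For $-\nu/2<j\le\lambda\nu$,
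$$G(j)\ge\pi_{j-1}\sum_{l=1}^h(1-8\lambda)^l\ge\pi_{j-1}\frac{0.9(1-e^{-8})}{8\lambda}\ge\frac{\pi_{j-1}}{10\lambda}.$$
Hence $G(j-1)=G(j)+\pi_{j-1}\le(1+10\lambda)G(j)$. ∎

**Lemma 3.** Always $\mathrm{Opt}\le2M$ and $\mathcal E_{\mathcal F}\le4M$. With probability at least $1-\delta/3$,
$$\mathcal E_{\mathcal F}\le\mathrm{Opt}+M\sqrt{2L'/n}.$$

*Proof.* Let $f^\dagger$ minimize $R$ over $\mathcal F$. Since $\hat R(\hat f)\le\hat R(f^\dagger)$,
$$\mathcal E_{\mathcal F}\le\mathrm{Opt}-\frac1n\sum_i\phi'(f_i^\dagger)w_i .$$
The deterministic bounds follow from (1) and $|w_i|\le2$. The summands above are independent and centered, with ranges of length at most $2M$, so Lemma 1(1) gives the last claim. ∎

## Appendix B: Proofs in Section 3

*Proof of Proposition 1.* The derivative $\phi'$ is continuous and strictly increasing. The identity
$$D_\phi(0,p')-D_\phi(0,p)=D_\phi(p,p')+p\,(\phi'(p')-\phi'(p))$$
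shows that $D_\phi(0,\cdot)$ is strictly decreasing on $(-1,0]$ and strictly increasing on $[0,1)$.

Let $v_\gamma=\min\{D_\phi(0,-\gamma),D_\phi(0,\gamma)\}$. For $0<v\le v_\gamma$, let $p_-<0<p_+$ solve $D_\phi(0,p_\pm)=v$. Define $a>0$ and $p_0\in(p_-,p_+)$ by $\phi'(p_\pm)=\phi'(p_0)\pm a$. Since
$$s(z,p)=\phi(0)-D_\phi(0,p)+z\phi'(p),$$
the required identity holds with $\tau(v)=(v-D_\phi(0,p_0))/a>0$.

Evaluating that identity at $z=p_\pm$ gives $a(|p_\pm|-\tau(v))=D_\phi(p_\pm,p_0)>0$. Thus $a\ge a_*(\tau(v))$, and $\tau(v)\to0$ as $v\to0$. By continuity, $\tau(v)$ takes every value in $(0,\tau_\gamma]$, where $\tau_\gamma:=\tau(v_\gamma)$.

Now suppose $\phi$ is steep. As $\phi$ is bounded, $D_\phi(0,p)=p\phi'(p)+O(1)$, so $v_\gamma\to\infty$ as $\gamma\to1$. As $v\to\infty$, we have $p_\pm\to\pm1$ and $\phi'(p_\pm)/v\to\pm1$. Hence $a/v\to1$ and $\phi'(p_0)/v\to0$. It follows that $D_\phi(0,p_0)=o(v)$ and $\tau(v)\to1$. ∎

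## Appendix C: Proofs in Section 5

### C.1 The general construction

Fix integers $A>B\ge1$, and set
$$k=A+B+1,\qquad \mu=\frac{A-B}{A+B},\qquad \nu=2\Big\lfloor\frac n{2k}\Big\rfloor .$$
Choose $0<\sigma\le\mu/(2(B+1))$, so that $\sigma<1/4$, and put
$$t=\big\lceil\eta n+\sigma^{-1}\log(20Q/\sigma)\big\rceil .$$

**Proposition 2.** Let $0<\delta\le1/20$. Suppose that $\lambda$ and an integer $H$ satisfy
$$\nu^{-1/2}\le\lambda\le\frac\sigma{20},\qquad 1\le H\le\lambda\nu,\qquad 40\lambda\min\{t,H\}\le L,\tag{2}$$
and that $\tau:=\big(A-B+(2H-1)/\nu\big)/k\le\tau_\gamma$. Let $a$ be given by Proposition 1.

For every $(Q,\eta)$-evaluator valid for $\Delta$ on finite classes with symmetric noise, there is a two-function instance with $w=0$ on which $\mathbb P(U\ge\Delta_0)\ge1/10$. Here
$$\Delta_0=\begin{cases}aH/n,&\Delta\in\{\mathrm{Opt},\ |\mathrm{Opt}^*|,\ \mathcal E_{\mathcal F}\},\\[2pt] \hat R(\hat f)+(2aH-\nu|\phi(0)|)/n,&\Delta=\mathcal E_{\rm fix}.\end{cases}$$

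*Proof.* **Step 1: a random instance.** Divide the first $k\nu$ coordinates into $\nu$ blocks of size $k$. On the remaining coordinates, all labels and their means equal $1$, and all predictors equal $p_0$. Sums and inner products below run over the first $k\nu$ coordinates.

Let $f_0\equiv p_0$. For $u\in\{\pm1\}^{k\nu}$, let $f_u$ take the value $p_\pm$ where $u_i=\pm1$. By Proposition 1,
$$S_z(f_u)-S_z(f_0)=a\big(\langle z,u\rangle-(A-B)\nu-2H+1\big).\tag{3}$$

Draw $y$ uniformly from $\{\pm1\}^{k\nu}$. Independently, form a set $T$ by choosing one uniform position from each block, independently across blocks.

Given $T$, draw sign vectors $g^1,\dots,g^N$ independently of each other and of $y$. Their blocks are independent. In each block, the entry in $T$ is a fair sign, and the other entries are an independent uniform arrangement of $A$ plus signs and $B$ minus signs. The number $N$ is chosen in Step 2. Set
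$$u^j=y\odot g^j,\qquad f_i^*=y_i\mathbf 1\{i\notin T\},\qquad \mathcal F=\{f_0,f_{u^1},\dots,f_{u^N}\}.$$
Break ties in favor of $f_0$, and otherwise lexicographically.

Given $(T,y)$, the entries of each $u^j$ on $T$ are fair signs, and the joint law of the $u^j$ depends only on $f^*$. Therefore, given $(\mathcal F,f^*)$, the labels $y_T$ are still independent fair signs. Our experiment is thus a mixture of instances with symmetric noise. The evaluator's output $U$ satisfies $\mathbb P(\Delta>U)\le\delta$ in this experiment.

Put $Z_j=\frac12\sum_{i\in T}g_i^j$. These variables are independent, have the law in Lemma 2, and are independent of $(T,y)$. Also $\sum_i g_i^j=(A-B)\nu+2Z_j$. Equation (3) gives
$$S_y(f_{u^j})-S_y(f_0)=a\big(2(Z_j-H)+1\big),\qquad S_{f^*}(f_{u^j})-S_{f^*}(f_0)=a(1-2H).\tag{4}$$

**Step 2: an isolated winner.** Define the disjoint events
$$E_j=\{Z_j\ge H\ \text{ and }\ Z_l<H-t\text{ for all }l\ne j\},$$
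and let $E$ be their union. We choose $N$ so that $\mathbb P(E)\ge\delta^{1/4}/e$.

If $40\lambda H\le L$, take $N=1$. Since $G(0)\ge1/2$, Lemma 2 gives
$$\mathbb P(E)=G(H)\ge\tfrac12e^{-10\lambda H}\ge\tfrac12\delta^{1/4}.$$

Otherwise $40\lambda t\le L$. Put $q=G(H-t)$ and $N=\lfloor1/q\rfloor$. The function $x(1-x)^{N-1}$ increases on $[0,1/N]$, and $1/(N+1)<q\le1/N$. Hence $Nq(1-q)^{N-1}\ge(N/(N+1))^N\ge1/e$. By Lemma 2,
$$\mathbb P(E)=NG(H)(1-q)^{N-1}\ge\frac{G(H)}{e\,G(H-t)}\ge e^{-1-10\lambda t}\ge\frac{\delta^{1/4}}e .$$

In both cases, symmetry among the indices gives
$$\mathbb P(\Delta>U\mid E_1)=\mathbb P(\Delta>U\mid E)\le e\,\delta^{3/4}<0.3.\tag{5}$$

**Step 3: the winner overfits.** On $E_1$, equation (4) shows that $\hat f=f_{u^1}$ and $\mathcal E_{\mathcal F}\ge a(2H-1)/n\ge aH/n$. By (1),
$$n\,\mathrm{Opt}=2aZ_1+\phi'(p_0)\sum_{i\in T}y_i,\qquad \mathcal E_{\rm fix}=\hat R(\hat f)+\mathrm{Opt}-\frac{\nu|\phi(0)|}{n}.$$
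The formula for $-n\,\mathrm{Opt}^*$ is the first of these with $\phi'(p_0)-\phi'(0)$ in place of $\phi'(p_0)$. Given $E_1$, the sum $\sum_{i\in T}y_i$ is symmetric. Thus, for each target,
$$\mathbb P(\Delta\ge\Delta_0\mid E_1)\ge\tfrac12.\tag{6}$$

**Step 4: relabeling rarely helps a hidden predictor.** Let $\omega$ be the evaluator's independent random seed, and let $\mathcal G$ be generated by $(y,g^1,\omega)$. Fix a $\mathcal G$-measurable query $z\in[-1-\eta,1+\eta]^n$. Let $\bar z$ be its entrywise clipping to $[-1,1]$, and define
$$d_i=1-\bar z_iy_i\in[0,2],\qquad \Gamma_j=\langle\bar z-y,u^j\rangle=-\sum_i d_ig_i^j .$$
We claim that
$$\mathbb E[e^{\sigma\Gamma_j}\mid\mathcal G]\le1\qquad(j\ge2).\tag{7}$$

In each block, $g^1$ has either $A+1$ plus signs or $B+1$ minus signs. Given $\mathcal G$, the position in $T$ is uniform on the plus positions in the first case and on the minus positions in the second. These choices remain independent across blocks. Each coordinate therefore lies in $T$ with conditional probability at most $1/2$, and
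$$\mathbb E[g_i^j\mid\mathcal G]=\mu\,\mathbb P(i\notin T\mid\mathcal G)\ge\mu/2 .$$

For one block, let $D=\sum_i d_i$ and $Y=\sum_i d_ig_i^j$, summing over that block. At most $B+1$ of the signs are negative. So $Y$ lies in an interval of length $2\min\{D,2(B+1)\}$, and the square of this length is at most $8(B+1)D$. Lemma 1(1) gives
$$\mathbb E[e^{-\sigma Y}\mid\mathcal G]\le\exp\big(-\sigma\mu D/2+\sigma^2(B+1)D\big)\le1 .$$
Multiplying over the conditionally independent blocks proves (7).

Now condition further on $T$ and $g^j_{-T}$. The entries of $g^j_T$ are independent fair signs. For an integer $l$, the event $\{Z_j\ge H-l\}$ is increasing in these signs and has probability $G(H-l)$. The event $\{\Gamma_j\ge l\}$ is decreasing in them, because $d_i\ge0$. Apply Lemma 1(3), average over the extra conditioning, and use (7) with Markov's inequality:
$$\mathbb P(Z_j\ge H-l,\ \Gamma_j\ge l\mid\mathcal G)\le G(H-l)\,e^{-\sigma l}.\tag{8}$$

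**Step 5: the other predictors stay hidden.** Call $j\ge2$ *exposed* by $z$ if $S_z(f_{u^j})>S_z(f_0)$. We show that
$$\mathbb P(z\text{ exposes some }j\ge2\mid E_1)\le\frac1{10Q}.\tag{9}$$
This is trivial if $N=1$, so assume $N\ge2$.

On $E_1$, we have $Z_j=H-l$ for some integer $l\ge t+1\ge\eta n+1$. Clipping changes $\langle z,u^j\rangle$ by at most $\eta n$. By (3), exposure therefore requires
$$\Gamma_j>2l-1-\eta n\ge l .$$

The event $\{Z_1\ge H\}$ belongs to $\mathcal G$, because the sum of the entries of $g^1$ determines $Z_1$. The variables $(Z_i)_{i\ne1,j}$ are independent of $(T,y,g^1,g^j,\omega)$. Hence (8) yields
$$\mathbb P(z\text{ exposes }j\mid E_1)\le\frac1{1-q}\sum_{l>t}G(H-l)e^{-\sigma l}.$$
We have $(N-1)/(1-q)\le1/q$. Lemma 2 and (2) give $G(H-l)\le q\,e^{\sigma(l-t)/2}$. A union bound over $j$ now bounds the left side of (9) by
$$e^{-\sigma t}\sum_{i\ge1}e^{-\sigma i/2}\le\frac2\sigma e^{-\sigma t}\le\frac1{10Q}.$$

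**Step 6: coupling.** On $E_1$, run the evaluator with the same seed on the class $\{f_0,f_{u^1}\}$ and the labels $y$. Call its output $U_0$. All queries in this run are $\mathcal G$-measurable. By (9), with conditional probability at least $0.9$, none of them exposes any $j\ge2$.

The two runs start from the same $y$ and $\hat f$. At a query that exposes nothing, the two classes return the same predictor, since ties favor $f_0$. By induction on the queries,
$$\mathbb P(U_0=U\mid E_1)\ge0.9 .$$
Combining this with (5) and (6),
$$\mathbb P(U_0\ge\Delta_0\mid E_1)\ge0.5-0.3-0.1=0.1 .$$

The seed is independent of $(y,g^1,E_1)$. So some fixed pair $(y,g^1)$ achieves this probability over the seed alone. Its two-function class, with regression function equal to $y$, is the required noiseless instance. ∎

### C.2 Proof of Theorem 1

Take $A=B+1$, with $B$ large enough that $2/k\le\tau_\gamma$, and let $\sigma=\mu/(2(B+1))$. Choose $n_0$ so that $n\ge n_0$ implies $\nu\ge(20/\sigma)^2$ and $\nu\ge n/(2k)$. Set
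$$\lambda=\min\Big\{\frac\sigma{20},\ \max\Big\{\frac L{40t},\sqrt{\frac L\nu}\Big\}\Big\},\qquad H=\Big\lfloor\frac{\lambda\nu}{40}\Big\rfloor .$$

Since $L\ge1$, we have $\lambda\ge\nu^{-1/2}$. Thus $\lambda\nu\ge80$ and $H\ge\lambda\nu/80\ge1$. Moreover, either $40\lambda t\le L$, or $40\lambda H\le\lambda^2\nu\le L$. So (2) holds, and $1/k\le\tau\le2/k$.

Proposition 2 applies with
$$\Delta_0=\frac{aH}{n}\ge\frac{a_*(1/k)}{160k}\,\lambda .$$
Since $t\lesssim\log(2Q)+\eta n$ and $\nu\le n$, this is the claimed bound. The instance has $w=0$, so $R=\hat R$ and both targets vanish. ∎

### C.3 Proof of Theorem 2

Take $B=1$ and $\sigma=1/12$, which is admissible for every $A\ge2$. Since $L\ge\log20$,
$$t\le1+12\log240+12bL\le35bL .$$
Put $\lambda=1/(1400b)$ and $H=\lfloor\lambda\nu\rfloor$. By steepness, we can choose $A\ge2$ so that
$$a_*\Big(\frac{A-1}{A+2}\Big)\ge\frac{2|\phi(0)|}{\lambda}.$$
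By Proposition 1, we can then choose $\gamma_0$ so that $\tau_\gamma\ge A/(A+2)$ for all $\gamma\ge\gamma_0$. Finally, choose $n_0$ so that $\nu\ge\lambda^{-2}$ and $\nu\ge n/(2k)$ for $n\ge n_0$.

Now (2) holds, $H\ge\lambda\nu/2$, and $(A-1)/(A+2)\le\tau\le A/(A+2)$. Proposition 2 applies with
$$\Delta_0-\hat R(\hat f)\ge\frac\nu n\big(a\lambda-|\phi(0)|\big)\ge\frac{|\phi(0)|}{2k}=:c>0 .$$
On the noiseless instance, (1) gives $\mathcal E_{\rm fix}=\hat R(\hat f)$. ∎

## Appendix D: Proofs in Section 6

### D.1 Proof of Theorem 3

Put $h_i=r(\hat f_i)w_i/(2M)\in[-1,1]$, and let $\bar h$ be their average. For an independent uniform $m$-element set $I$, let
$$P_I=\prod_{i\in I}(1+h_i)\in[0,2^m].$$
We write $\mathbb E_I$ and $\mathbb P_I$ for averages over $I$ alone. We bound $\mathbb E_IP_I$ from both sides.

*Upper bound.* The set $\Pi$ of vectors counted by $K(I,y)$ depends only on $(I,y_{-I})$, and it contains $(r(\hat f_i))_{i\in I}$. Therefore
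$$\frac{P_I}{K(I,y)}\le\frac1{|\Pi|}\sum_{\vartheta\in\Pi}\ \prod_{i\in I}\Big(1+\frac{\vartheta_iw_i}{2M}\Big),$$
where every product is nonnegative. Given $(I,y_{-I})$, each product has mean one. By Markov's inequality, with probability at least $1-\delta/3$ over $y$,
$$\mathbb E_I\big[P_I/K(I,y)\big]\le3/\delta.\tag{10}$$

Next, given $y$, with probability at least $1-\delta/3$,
$$\mathbb P_I\big(K(I,y)>\hat K\big)\le2^{-m}L'.\tag{11}$$
This is trivial if $2^{-m}L'\ge1$. Otherwise, let $\kappa$ be the least integer with $\mathbb P_I(K(I,y)>\kappa)\le2^{-m}L'$. Each drawn set has count at least $\kappa$ with probability greater than $2^{-m}L'$. So $\mathbb P(\hat K<\kappa\mid y)\le e^{-L'}$, which proves (11).

When (10) and (11) both hold,
$$\mathbb E_IP_I\le3\hat K/\delta+L'\le6\hat K/\delta .$$

*Lower bound.* Put $x=\bar h-2m/n\le1$, and suppose $x>0$. Draw the elements of $I$ one at a time. At each step, the remaining numbers $1+h_i$ sum to at least $n(1+\bar h)-2m$, and there are at most $n$ of them. The next factor therefore has conditional mean at least $1+x$. Hence
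$$\mathbb E_IP_I\ge(1+x)^m\ge2^{xm}.$$

Comparing the two bounds gives $x\le m^{-1}\log_2(6\hat K/\delta)$, which also holds when $x\le0$. Rounding changes the first expression in (1) by at most $2M/m$. Thus, with probability at least $1-2\delta/3$,
$$\mathrm{Opt}\le2M\xi,\qquad \xi:=\frac{\log_2(12\hat K/\delta)}m+\frac{2m}n .$$
The arithmetic–geometric mean inequality gives $\xi\ge\sqrt{2L'/n}$. By Lemma 3, $U=3M\xi$ is valid for both targets.

The algorithm uses at most $4^m$ refits, and clearly $\hat K\le|\mathcal F|$. A counted vector is determined by which of the $2m^2$ inequalities $\phi'(f_i)>jM/m$ hold, for $i\in I$ and $-m\le j<m$. Composition with the increasing map $\phi'$ does not increase pseudo-dimension, so Lemma 1(4) gives the last claim. ∎

### D.2 Proof of Theorem 4

Put $\eta=m/(n-m)\le1$, so that $(1+\eta)m/n=\eta$. The function $V$ is a maximum of affine functions. It is convex and $M$-Lipschitz in each coordinate.

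Let $v$ equal $z$ outside $I$, and equal $w/2$ on $I$. With $\theta_i=\phi'(\hat f_i)$,
$$V(v)-V(y)\ge\langle v-y,\theta\rangle=\eta\langle y,\theta\rangle+\sum_{i\in I}\Big(\frac{w_i}2-(1+\eta)y_i\Big)\theta_i .$$
Given $y$, the right side has mean $\frac m2\mathrm{Opt}$. Since $w_iy_i\in[0,2]$, each summand lies in $[-2M,2M]$. By Lemma 1(1), with probability at least $1-\delta/3$,
$$\frac m2\mathrm{Opt}\le V(v)-V(y)+2M\sqrt{2mL'}.\tag{12}$$

Now condition instead on $(I,y_{-I})$. The variables $w_i/2$, $i\in I$, are independent and centered, with values in $[-1,1]$. Round them independently to signs with conditional means $w_i/2$. The resulting signs are independent and fair, so Jensen's inequality gives $\mathbb E[V(v)-V(z)\mid I,y_{-I}]\le0$.

The function $V(v)-V(z)$ has $m$ bounded differences of size $M$ and $m$ of size $2M$. By Lemma 1(2), with probability at least $1-\delta/3$,
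$$V(v)\le V(z)+M\sqrt{5mL'/2}.\tag{13}$$

Together, (12) and (13) give
$$\mathrm{Opt}\le\frac2m\big(V(z)-V(y)\big)+9M\sqrt{L'/m}.$$
Since $2/n\le1/m$, Lemma 3 proves validity for both targets.

To bound the width, note that $V(z)-V(y)\le\max_{f\in\mathcal F}X_f$, where
$$X_f=\sum_i(z_i-y_i)\phi'(f_i)=\eta\sum_iy_i\phi'(f_i)+\sum_{i\in I}\big(\varepsilon_i-(1+\eta)y_i\big)\phi'(f_i).$$
Given $y$, each $X_f$ is centered. Applying Lemma 1(1) first to the signs and then to $I$ gives $\mathbb E[e^{\zeta X_f}\mid y]\le e^{5mM^2\zeta^2/2}$. Hence, by Jensen's inequality,
$$\mathbb E\big[\max_fX_f\big]_+\le\inf_{\zeta>0}\Big\{\frac{\log(K+1)}\zeta+\frac{5mM^2\zeta}2\Big\}=M\sqrt{10m\log(K+1)} .$$
The claim follows from $2\sqrt{10}<7$. ∎

### D.3 Proof of Corollary 1

All lower bounds follow from Theorem 1, since $U\ge0$. The constant evaluator $U=4M$ is valid by Lemma 3. It gives the upper bound in part 1 when $Q<4$ or $L\ge n$.

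Otherwise, use Algorithm 1 with
$$m=\min\big\{\lfloor\log_4Q\rfloor,\ \lceil\sqrt{nL}\rceil\big\}.$$
Since $\hat K\le K\le1/\delta$, its output is $\lesssim L/\log(2Q)+\sqrt{L/n}$. This proves part 1.

For $\eta>0$, use Algorithm 2 with $m=\lfloor\eta n/2\rfloor$ if $\eta n\ge2$. Together with the constant evaluator, this gives
$$\mathfrak W_K(1,\eta)\lesssim\min\big\{1,\sqrt{L/(\eta n)}\big\},$$
which proves part 2. Taking the better of the two procedures proves sufficiency in part 3. ∎
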